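\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cl}{cl}

\title{\bfseries Small Linear Programs Approximate $q$-Uniform Vertex Cover ($q\ge3$) within a Factor $q-2^{-\Theta(\sqrt{\log n})}$, and No Better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural linear programming (LP) relaxation of vertex cover in $q$-uniform hypergraphs has integrality gap $q$. Bazzi, Fiorini, Pokutta and Svensson showed that no LP relaxation of polynomial size improves this to $q-\varepsilon$ for a constant $\varepsilon>0$. Their result leaves open how close to $q$ the gap must be.

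We answer this for every fixed $q\ge3$: the best gap that polynomial-size LP relaxations can guarantee on $n$-vertex hypergraphs is $q-2^{-\Theta(\sqrt{\log n})}$. One round of Sherali--Adams attains this bound. Relaxations of size up to $2^{2^{\sqrt{\log n}}}$ can improve only the constant in the exponent, even if they are tailored to the hypergraph. By contrast, a gap of $q-\Omega(\log\log n/\log n)$ is known for LPs when $q=2$, and for semidefinite programs for every fixed $q$. For $q\ge 3$ we show that LPs need size $2^{n^{\Omega(1/\log\log n)}}$ to match it.
\end{abstract}

{\small\textbf{Keywords:} Extended formulations, Hypergraph vertex cover, Integrality gaps, Sherali--Adams hierarchy.}

\section{Introduction}

This paper determines by how much a small linear program can beat the factor $q$ for vertex cover in $q$-uniform hypergraphs, for fixed $q\ge3$ and up to a constant in the exponent. An instance consists of a hypergraph $H=(V,E)$ with $n$ vertices and edges of size $q$, together with costs $c\in\mathbb R^V_+$. One asks for a cheapest \emph{vertex cover}, that is, a set $U\subseteq V$ that meets every edge. With the notation $x(e)=\sum_{v\in e}x_v$, the natural relaxation is
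\begin{equation}\label{eq:basic}
\min\Big\{\sum_{v\in V}c_vx_v \;:\; x(e)\ge1\ \ \forall e\in E,\quad 0\le x\le 1\Big\}.
\end{equation}
The vertices with $x_v\ge1/q$ form a cover, so the integrality gap is at most $q$.

Bazzi, Fiorini, Pokutta and Svensson~\cite{BFPS} proved that, for constant $\varepsilon>0$, a gap of $q-\varepsilon$ requires LPs of size $n^{\Omega(\log n/\log\log n)}$. Their theorem cannot hold for arbitrarily small $\varepsilon=\varepsilon(n)$. For graphs, the ratio $2-\Omega(\log\log n/\log n)$ of Bar-Yehuda and Even~\cite{BE} and Monien and Speckenmeyer~\cite{MS} holds relative to the LP with odd cycle inequalities. For every fixed $q$, Halperin~\cite{Hal} obtained the ratio $q-\Omega(\log\log n/\log n)$ from a semidefinite program (SDP). One might therefore expect the theorem of~\cite{BFPS} to stop near $\varepsilon=1/\log n$ for every $q$. We show that for $q\ge3$ it extends much further, and we locate the point where it stops.

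\subsection*{Contribution}

We use the model of~\cite{BFPS}. An \emph{LP relaxation} for $H$ consists of a polyhedron $P$ in any dimension, a point $x^U\in P$ for every vertex cover $U$, and an affine function $\Phi_c$ for every $c\in\mathbb R_+^V$, such that $\Phi_c(x^U)=c(U)$. Its \emph{size} is the number of inequalities describing $P$, and its value is $\LP(c)=\min_P\Phi_c$. Its \emph{integrality gap} is the least $\rho$ with $\OPT(c)\le\rho\LP(c)$ for all $c$. The relaxation may depend on $H$ in any way. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
Fix $q\ge3$. There is a $\kappa=\kappa(q)>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] On some $n$-vertex $q$-uniform hypergraph, every LP relaxation of size at most $2^{2^{\sqrt{\log n}}}$ has integrality gap greater than $q-2^{-\kappa\sqrt{\log n}}$.
\item[(ii)] Every $n$-vertex $q$-uniform hypergraph has an LP relaxation of size $O(n^{q+1})$ with integrality gap at most $q-\frac1{8q}2^{-\sqrt{\log q\,\log n}}$.
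\end{enumerate}
\end{theorem}

The relaxation in (ii) is implied by one round of Sherali--Adams applied to \eqref{eq:basic}, and it can be rounded in deterministic polynomial time. Part (i) is the extreme case of a lower bound for all larger $\varepsilon$.

\begin{theorem}\label{thm:tradeoff}
Fix $q\ge3$. There is a $\kappa=\kappa(q)>0$ with the following property. For all sufficiently large $n$ and all $\varepsilon$ with $2^{-\kappa\sqrt{\log n}}\le\varepsilon\le1/2$, there is an $n$-vertex $q$-uniform hypergraph on which every LP relaxation with integrality gap at most $q-\varepsilon$ has size greater than
\[
2^{\,n^{\kappa/\log(1/\varepsilon)}}.
\]
This holds even if the guarantee is required only for $0/1$ costs.
\end{theorem}

Taking $\varepsilon=1/\log n$, we see that for $q\ge 3$ an LP needs size $2^{n^{\Omega(1/\log\log n)}}$ to match the worst-case guarantee of Halperin's polynomial-size SDP.

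\subsection*{Related work}

The closest earlier result is the hypergraph theorem of~\cite[Section~6]{BFPS}; see also~\cite{BPR}. It starts from the Sherali--Adams gaps of Charikar, Makarychev and Makarychev~\cite{CMM} and transfers them to general LPs by the theorem of Chan, Lee, Raghavendra and Steurer~\cite{CLRS}. Kothari, Meka and Raghavendra~\cite{KMR} raised the size bounds in this transfer to weakly exponential ones, and Ghosh and Tulsiani~\cite{GT} extended the method of~\cite{CMM} to all constraint satisfaction problems.

The local distributions in~\cite{CMM,GT} are made consistent by discarding constraints at random, so that all long paths are cut. On instances with cycles of length $O(\log n)$ this loses $\Omega(1/\log n)$ in the objective, which is too much for Theorem~\ref{thm:main}.

Kothari and Lin~\cite{KL} and Pelleriti and Pokutta~\cite{PP} recently proved nearly exponential and exponential lower bounds, respectively, that hold for both LPs and SDPs. The latter include vertex cover in graphs below the factor $7/6$. In view of Halperin's algorithm, no argument that also applies to SDPs can prove Theorem~\ref{thm:main}(i).

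As for upper bounds, Krivelevich~\cite{Kri} used LP rounding to obtain the ratio $q-\Omega(n^{-(q-1)/q})$. For $q\ge3$ we know of no earlier polynomial-size LP with gap $q-n^{-o(1)}$, and of no earlier lower bound for general LPs that reaches $q-1/\log n$.

\subsection*{Outline}

Both bounds come from one observation. If a random cover contains every vertex with probability $1/q$, then two vertices of an edge have correlation $-1/(q-1)$. In a graph, correlations therefore persist along paths. For $q\ge3$ they can decay exponentially, and an error of $\varepsilon$ hides them after $\ell\approx\log(1/\varepsilon)$ steps. Growing a ball for $\ell$ steps yields an independent set of density about $n^{-1/\ell}$. This density equals $\varepsilon$ when $\ell\approx\sqrt{\log n}$.

Section~\ref{sec:SA} constructs a Sherali--Adams gap with these parameters. Its main step turns exponentially small correlations along long paths into correlations that are exactly zero, by means of a nilpotent matrix. Section~\ref{sec:LP} transfers the gap to all LPs. Section~\ref{sec:upper} proves the upper bound and can be read independently.

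\section{Preliminaries}

Throughout, $q\ge3$ is fixed and implicit constants depend only on $q$. A set of vertices is \emph{independent} if it contains no edge. Expectations and norms refer to the uniform measure unless stated otherwise. A \emph{density} is a nonnegative function with mean $1$.

\subsection{Factorizations}

We need the easy direction of Yannakakis's theorem~\cite{Yan}.

\begin{lemma}\label{lem:farkas}
Suppose that an LP relaxation of size $r$ has $\LP(c)\ge\beta$ for all $c$ in a set $\mathcal C$. Then there are nonnegative functions $A_j,B_j$ with $c(U)-\beta=\sum_{j=0}^rA_j(U)B_j(c)$ for all covers $U$ and all $c\in\mathcal C$.
\end{lemma}
\begin{proof}
By Farkas's lemma, $\Phi_c-\beta$ is a nonnegative combination of the constant $1$ and the slacks of the $r$ inequalities. Evaluate this identity at $x^U$.
\end{proof}

\subsection{Sherali--Adams Hierarchy}

Let $\Sigma$ be a finite set. A \emph{Sherali--Adams solution of order $d$} on $\Sigma^m$ is a family of distributions $\mathcal D(S)$ on $\Sigma^S$, for $S\subseteq[m]$ with $|S|\le d$, such that $\mathcal D(S')$ is a marginal of $\mathcal D(S)$ whenever $S'\subseteq S$. It defines a linear functional $\pE$ on sums of functions of at most $d$ variables.

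\subsection{Two inequalities}

\begin{lemma}[Janson's inequality, {\cite[Theorem~2.18]{JLR}}]\label{lem:janson}
Select each vertex of a hypergraph independently with probability $\eta$. Let $\mu=\sum_e\eta^{|e|}$ and $\overline\Delta=\sum_{e\cap e'\ne\emptyset}\eta^{|e\cup e'|}$, where the second sum is over ordered pairs of edges and includes $e=e'$. Then the selected set is independent with probability at most $\exp(-\mu^2/\overline\Delta)$.
\end{lemma}

Now let $\Sigma$ be an abelian group of order $Q$. The \emph{support} of a character $\chi=(\chi_1,\dots,\chi_m)$ of $\Sigma^m$ is the set of $i$ with $\chi_i\ne1$. Its size is the \emph{degree} $|\chi|$. By hypercontractivity~\cite[Theorem~10.21]{OD}, a real function $g$ of degree at most $j$ satisfies $\|g\|_p\le(pQ)^{j/2}\|g\|_2$ for $p>2$. The following consequence is standard.

\begin{lemma}\label{lem:level}
For every density $\varphi$ on $\Sigma^m$ and every $p>2$, we have $\sum_{|\chi|=j}|\E[\varphi\chi]|^2\le\|\varphi\|_\infty^{2/p}(pQ)^j$.
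\end{lemma}
\begin{proof}
The degree-$j$ part $g$ of $\varphi$ is real, and
$\|g\|_2^2=\E[\varphi g]\le\E[\varphi|g|^p]^{1/p}\le\|\varphi\|_\infty^{1/p}(pQ)^{j/2}\|g\|_2$.
\end{proof}

\section{Sherali--Adams Integrality Gap}\label{sec:SA}

In this section $a$ is a sufficiently large integer, and
\[
\eta=2^{-a},\qquad w=4q^2(a+1).
\]

\begin{theorem}\label{thm:SA}
For every integer $d>w$ there are a $q$-uniform hypergraph $H_0=(V,E)$ with $|V|\le d^{O(a)}$, an abelian group $\Sigma$ of order $4q^2a$, and functions $f_u:\Sigma^m\to\{0,1\}$ for $u\in V$, each depending on $w$ variables, such that:
\begin{enumerate}
\item for every $z\in\Sigma^m$, the set $\{u:f_u(z)=1\}$ is a vertex cover of $H_0$;
\item every vertex cover of $H_0$ has at least $(1-2\eta)|V|$ vertices;
\item some Sherali--Adams solution of order $d$ has $\pE f_u\le 1/q+2w/d$ for all $u\in V$.
\end{enumerate}
\end{theorem}

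The predicates $1-f_u$ play the role of the Not-Equal predicates of~\cite{BFPS}. There, two predicates may test a shared variable in the same way, which creates perfect correlations. We first construct a gadget that avoids this.

\subsection{The gadget}

\begin{lemma}\label{lem:gadget}
There is a $\lambda=\lambda(q)\in(0,1)$ with the following property. For all large $a$ there are a $q$-uniform hypergraph $\Gamma$ with $\gamma$ vertices, where $2^a\le\gamma\le2^{O(a)}$, and vertex covers $U_\sigma$ of $\Gamma$ indexed by an abelian group $\Sigma$ of order $4q^2a$, such that:
\begin{enumerate}
\item[(a)] each vertex $x$ lies in exactly a $1/q$ fraction of the covers, so that
\[
\psi_x(\sigma)=\big(q\cdot\one[x\in U_\sigma]-1\big)/\sqrt{q-1}
\]
has mean $0$ and variance $1$;
\item[(b)] $|\E[\psi_x\psi_{x'}]|\le\lambda$ for all distinct vertices $x,x'$;
\item[(c)] a set containing each vertex independently with probability $\eta$ is independent with probability at most $\exp(-\eta\gamma/(2q^2))$.
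\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=2qa$ and $r=\lfloor L/(2q\log q)\rfloor$. Choose $\delta=\delta(q)\in(0,1)$ so that, for large $L$, fewer than $2^r$ words of $\Z_q^L$ have at most $\delta L$ nonzero coordinates. A uniformly random homomorphism $\Z_q^L\to\Z_q^r$ maps a given nonzero word to zero with probability at most $2^{-r}$. Hence there is a subgroup $K\le\Z_q^L$ of index at most $q^r$ and minimum distance greater than $\delta L$.

Call a $q$-tuple of words \emph{rainbow} if in each coordinate its entries are a permutation of $\Z_q$. There are $(q!)^L$ rainbow tuples, and at most $q^{rq}\le2^{L/2}$ $q$-tuples of cosets of $K$. So there are cosets $(K_t)_{t\in\Z_q}$ whose product contains at least $(q!)^L2^{-L/2}$ rainbow tuples. Let $\Gamma$ be the $q$-partite hypergraph whose parts are disjoint copies of these cosets and whose edges are these tuples.

Simultaneous translation by $K$ preserves $\Gamma$ and is transitive on each part. Thus $\Gamma$ is regular, and since $q\ge3$ its degree satisfies
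\[
\Delta\ge((q-1)!)^L\,2^{-L/2}\ge2^{L/2}((q-2)!)^L .
\]
Two vertices lie together in at most $((q-2)!)^L\le\eta^q\Delta$ edges. Also $2^a\le\Delta^{1/(q-1)}\le\gamma\le q^{L+1}$.

To prove (c), note that $\Gamma$ has $m_\Gamma=\Delta\gamma/q$ edges, so $\mu=m_\Gamma\eta^q$ in Lemma~\ref{lem:janson}. Counting separately the pairs of edges that share one vertex and those that share more, we get
\[
\overline\Delta\le m_\Gamma\big(q\Delta\,\eta^{2q-1}+q^2\eta^q\Delta\cdot\eta^q\big)\le2q\,m_\Gamma\Delta\,\eta^{2q-1}.
\]
Hence $\mu^2/\overline\Delta\ge\eta\gamma/(2q^2)$.

Finally, extend each word in part $t$ to length $2L$ by appending $L$ copies of $t$. Edges remain rainbow. Let $\Sigma=\Z_{2L}\times\Z_q$, and let $U_{(j,t)}$ consist of the vertices whose $j$th coordinate is $t$. These sets are covers and satisfy (a). Distinct vertices $x,x'$ agree in a fraction $\tau\le1-\delta/2$ of the coordinates, and
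\[
\E[\psi_x\psi_{x'}]=\frac{q\tau-1}{q-1}\in\Big[-\frac12,\ \tau\Big].
\]
This proves (b) with $\lambda=1-\delta/2$.
\end{proof}

\subsection{The base hypergraph}

Let $R=\lceil C\log d\rceil$ and $s=28Rd$. We choose $C=C(q)\ge3$ so large that
\begin{equation}\label{eq:R}
(qd^2+R)\sum_{\ell\ge R}s^{3\ell/R}\lambda^{\ell/2-1}\le\frac14 .
\end{equation}
This is possible because $s^{3/R}\le\lambda^{-1/4}$ for large $C$, uniformly in $d$, and the sum is then $O(\lambda^{R/4})$.

A \emph{block} $i$ on a vertex set $V$ is a subset of $V$ together with an injection $\pi_i$ of that subset into $V(\Gamma)$. A family of blocks defines a hypergraph $H_0$ on $V$, whose edges are the $q$-sets that some $\pi_i$ maps onto an edge of $\Gamma$. It also defines the bipartite \emph{incidence graph} $G$ between vertices and blocks. We refer to both as \emph{nodes} of $G$. A subgraph of $G$ is \emph{small} if it has at most $s$ nodes.

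\begin{lemma}\label{lem:base}
There is a family of blocks on a set $V$ with $|V|\le d^{O(a)}$ such that:
\begin{enumerate}
\item[(a)] every vertex lies in exactly $w$ blocks;
\item[(b)] every independent set of $H_0$ has at most $2\eta|V|$ vertices;
\item[(c)] every small subgraph of $G$ with $v$ nodes has at most $v+v/(12R)$ edges;
\item[(d)] $G$ has girth greater than $14R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $N=2^a\gamma s^5(8w\gamma)^{15R}\le d^{O(a)}$ vertices. Take $w$ independent \emph{layers}, each a uniformly random bijection from these vertices to $N/\gamma$ disjoint copies of $V(\Gamma)$. Each copy gives one block.

Fix a set of $\eta N$ vertices. A binomial variable with parameters $N$ and $\eta$ equals $\eta N$ with probability at least $1/(N+1)$. By Lemma~\ref{lem:gadget}(c), the set therefore contains no edge of a given layer with probability at most
\[
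(N+1)\exp\big(-\eta N/(2q^2)\big)\le\exp\big(-3\eta N/(8q^2)\big).
\]
Here we used that $\eta N\ge\sqrt N$ and that $N$ is large. There are at most $\exp((a+1)\eta N)$ such sets. So the probability that one of them is independent is at most $\exp(-(a+1)\eta N/2)<1/4$.

Any $j$ prescribed incidences involving at most $N/2$ vertices are all present with probability at most $(2\gamma/N)^j$. If (c) fails, then $G$ has a connected subgraph with $v\le s$ nodes and exactly $v+t$ edges, where $t=\lfloor v/(12R)\rfloor+1$. Such a graph consists of a spanning tree and $t+1$ further edges. It therefore has at most $2\cdot4^vs^{4t}$ isomorphism types, counting the choice of sides. The expected number of these subgraphs is at most
\[
2\cdot4^vs^{4t}(wN)^v\Big(\frac{2\gamma}N\Big)^{v+t}
\le2\Big(\frac{2\gamma s^4(8w\gamma)^{12R}}{N}\Big)^t\le\frac1{8s}.
\]
Thus (c) fails with probability at most $1/8$.

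The expected number of cycles of length at most $14R$ is at most $\sum_{v\le14R}(2w\gamma)^v\le N/8$. So there are at most $N/2$ of them with probability at least $3/4$. Fix an outcome in which all three events are favorable, and delete one vertex from each of these cycles. At least $N/2$ vertices remain, and (a)--(d) hold.
\end{proof}

Let $m$ be the number of blocks, and give each block $i$ a variable $z_i\in\Sigma$. Define
\[
f_u(z)=1\iff \pi_i(u)\in U_{z_i}\text{ for some block $i$ containing $u$}.
\]
Items 1 and 2 of Theorem~\ref{thm:SA} now hold. It remains to construct the Sherali--Adams solution.

\subsection{Densities on small subgraphs}

We also give each vertex $u$ an auxiliary variable $z_u\in\Sigma$, so that every node $\nu$ of $G$ has a variable $z_\nu$. A \emph{half-edge} $h$ is a node together with an incident edge of $G$. Fix any vertex $x_0$ of $\Gamma$. For the two halves of the edge between a vertex $u$ and a block $i$, put
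\[
\psi_h=\psi_{x_0}(z_u)\ \text{ if $h$ is at $u$},\qquad
\psi_h=\psi_{\pi_i(u)}(z_i)\ \text{ if $h$ is at $i$}.
\]
For distinct half-edges $h,h'$ at the same node, let $\lambda_{hh'}=\E[\psi_h\psi_{h'}]$. This number is $1$ at a vertex, and has absolute value at most $\lambda$ at a block.

Let $\theta=1-1/d$. For an edge $e$ of $G$ with halves $h,h'$, put
\[
F_e=1+\theta\psi_h\psi_{h'}.
\]
Then $F_e\ge1/d$, with equality when $\psi_h\ne\psi_{h'}$. In that case we call $e$ \emph{violated}.

On a forest, $\prod_eF_e$ is a density under which violations are rare. However, a long path still carries a small correlation, and this destroys consistency in the presence of cycles. In the expansion of $\prod_eF_e$, each edge is either idle or carries a signal, which we denote by $*$. We will add further signals $1,\dots,R-1$ that cancel $*$ exactly on long paths and have little effect otherwise.

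\begin{lemma}\label{lem:nil}
Let $\omega_1,\dots,\omega_{R-1}$ be the $R$th roots of unity other than $1$. There are $\zeta_1,\dots,\zeta_{R-1}\in\mathbb C$ such that:
\begin{enumerate}
\item[(a)] $\sum_j\zeta_j^2\omega_j^{\ell-2}$ is $0$ for $2\le\ell<R$, and lies in $\{0,1,-1\}$ for all $\ell\ge R$;
\item[(b)] the matrix $Z$ indexed by $\{*,1,\dots,R-1\}$, with $Z_{**}=1$, $Z_{*j}=Z_{j*}=\zeta_j$, $Z_{jj}=\omega_j$ and all other entries zero, satisfies $Z^R=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\prod_j(1-\omega_jt)=(1-t^R)/(1-t)$. By partial fractions we can choose the $\zeta_j$ so that
\[
\sum_j\frac{\zeta_j^2}{1-\omega_jt}=\frac{-t^{R-2}}{\prod_j(1-\omega_jt)}=\frac{t^{R-1}-t^{R-2}}{1-t^R}.
\]
Comparing coefficients gives (a). Taking a Schur complement gives
\[
\det(I-tZ)=\prod_j(1-\omega_jt)\cdot\Big(1-t-t^2\sum_j\frac{\zeta_j^2}{1-\omega_jt}\Big)=(1-t^R)+t^R=1 .
\]
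So all eigenvalues of $Z$ vanish, which proves (b).
\end{proof}

The coefficients in (a) are those of the classical inclusion--exclusion for words without a run of length $R$; see Goulden and Jackson~\cite{GJ}. A correction term may itself need to be corrected, so we allow signals to be stacked.

\begin{definition}\label{def:D}
A \emph{word} consists of a finite, possibly empty string over $\{1,\dots,R-1\}$, called its \emph{stem}, optionally followed by the letter $*$. For a stem $\beta$, let $\omega_\beta$ be the product of $\omega_j$ over its letters $j$. A \emph{labeling} of a small subgraph $T$ assigns a word to each half-edge of $T$. Its weight is the product of the following factors.
\begin{itemize}
\item \emph{Edges.} An edge contributes $1$ if both of its words are empty. It contributes $\theta^{|\beta|+1}\omega_\beta Z_{xy}$ if its words are $\beta x$ and $\beta y$, for a stem $\beta$ and letters $x,y\in\{*,1,\dots,R-1\}$. Otherwise it contributes $0$.
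\item \emph{Nodes.} A node contributes $1$ if all stems at it are empty. It contributes $\lambda_{hh'}^{|\beta|}$ if exactly two of its half-edges $h,h'$ have nonempty stems and both stems equal $\beta$. Otherwise it contributes $0$.
\item \emph{Stars.} Each half-edge $h$ whose word ends in $*$ contributes $\psi_h$.
\end{itemize}
Let $D_T$ be the sum of the weights of all labelings. It is a function of the variables at the nodes of $T$.
\end{definition}

\begin{lemma}\label{lem:pos}
For every small subgraph $T$, the sum defining $D_T$ converges absolutely and is real. Moreover,
\[
\tfrac23\prod_{e\in E(T)}F_e\ \le\ D_T\ \le\ \tfrac43\prod_{e\in E(T)}F_e .
\]
\end{lemma}

\begin{proof}
Fix the values of all variables.

\emph{Summing over stars.} Fix all stems, and assume that they satisfy one of the two conditions at each node. The sum over the placements of stars factors over the edges. An edge $e$ with halves $h,h'$ contributes
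\begin{equation}\label{eq:edge}
\begin{cases}
\theta^{|\beta|}\omega_\beta\,F_e&\text{if both stems equal $\beta$},\\
\theta^{|\beta|}\omega_\beta\cdot\theta\zeta_j\psi_{h'}&\text{if the stem at $h$ is $\beta j$ and the stem at $h'$ is $\beta$},
\end{cases}
\end{equation}
and it contributes zero if neither case applies in either order of its halves. Indeed, in the first case the words must be $(\beta,\beta)$ or $(\beta*,\beta*)$, and in the second they must be $(\beta j,\beta*)$. From now on we consider only stems for which every edge is as in \eqref{eq:edge}. We call the list of their lengths a \emph{shape}.

\emph{Strands.} Fix a shape. For each $p\ge1$, consider the half-edges whose stems have length at least $p$. Join two of them if they share a node or an edge, and call the connected components \emph{strands}. Each of these half-edges has exactly one partner at its node. So a strand is of one of two kinds:
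\begin{itemize}
\item a \emph{closed} strand is a cycle of $T$;
\item an \emph{open} strand is a path with at least one node, together with one more half-edge at each end.
\end{itemize}
The extra half-edges of an open strand lie on two distinct \emph{end edges}. The stems on an end edge have lengths $p$ and $p-1$, so an edge is an end edge of at most one strand. The \emph{length} $\ell$ of a strand is its number of edges, including end edges.

The $p$th letter of the stems is constant on a strand of level $p$. Conversely, the stems of a given shape are obtained by choosing one letter freely for each strand. By \eqref{eq:edge}, the total weight of a shape is therefore $\prod_eF_e\cdot\prod_PW_P$, where $P$ ranges over its strands and
\[
W_P=\theta^\ell\Lambda_P\sum_j\omega_j^\ell\quad\text{($P$ closed)},\qquad
W_P=\theta^\ell\Lambda_P\,\frac{\psi_{h_1}\psi_{h_2}}{F_{e_1}F_{e_2}}\sum_j\zeta_j^2\omega_j^{\ell-2}\quad\text{($P$ open)}.
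\]
Here $\Lambda_P$ is the product of the numbers $\lambda_{hh'}$ over the nodes of $P$. The end edges are $e_1,e_2$, and $h_1,h_2$ are their halves outside $P$. Each $W_P$ is real and depends only on the set of half-edges of $P$, not on its level.

\emph{Summing over shapes.} Every second node of a strand is a block, so $|\Lambda_P|\le\lambda^{\ell/2-1}$. Closed strands have $\ell\ge R$ by the girth bound, and satisfy $|W_P|\le R\lambda^{\ell/2-1}$. By Lemma~\ref{lem:nil}(a), open strands have $W_P=0$ if $\ell<R$, and $|W_P|\le qd^2\lambda^{\ell/2-1}$ otherwise.

A strand of either kind is determined by a non-backtracking walk with $\ell$ edges in $T$. By the girth bound, such a walk is determined by every $R$th node and its last node. For $\ell\ge R$ there are thus at most $s^{1+\lceil\ell/R\rceil}\le s^{3\ell/R}$ strands of each kind. By \eqref{eq:R}, the sum of $|W_P|$ over all possible strands in $T$ is at most $1/4$.

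A shape is determined by its multiset of strands. Hence the shapes with at least one strand contribute, in absolute value and relative to $\prod_eF_e$, at most
\[
\prod_P(1-|W_P|)^{-1}-1\le\frac13 .
\]
The shape without strands contributes exactly $\prod_eF_e$.

It remains to justify the rearrangements. There are finitely many placements of stars and finitely many open strands, and each open strand occurs at most once in a shape. Only closed strands can be repeated. Our bound for them holds even when absolute values are taken inside the sum over $j$, so they contribute convergent geometric series. The original sum is therefore absolutely convergent.
\end{proof}

A \emph{leaf} of $T$ is a node of degree at most $1$. A \emph{chain} of $T$ is a path of $R$ nodes, each of degree $2$ in $T$.

\begin{lemma}\label{lem:marg}
Let $T'$ be obtained from a small subgraph $T$ by deleting a leaf or a chain. Then averaging $D_T$ over the variables of the deleted nodes gives $D_{T'}$.
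\end{lemma}

\begin{proof}
The labelings in which all words on the deleted edges are empty have total weight $D_{T'}$. We show that the other labelings contribute zero after averaging. For an isolated node there is nothing to prove.

At a node of degree $1$ the stem must be empty, and a star contributes $\E\psi_h=0$. So the word there is empty, and the edge factor forces the word on the other half to be empty too.

Now consider a chain. By the girth bound it meets $R+1$ edges, and the two outermost half-edges lie at nodes outside it. Let $h,h'$ be the half-edges at a node of the chain, with words $\alpha,\alpha'$. After averaging, the node factor and star factors there give $\lambda_{hh'}^{|\alpha|}$ if $\alpha=\alpha'$, and $0$ otherwise. So in a nonzero term, either all words on the $R+1$ edges are empty, or each of them is one common stem $\beta$ followed by one letter.

In the second case, fix $\beta$, the last letters $x,y$ on the two outermost half-edges, and all words on other edges. Summing over the last letters at the $R$ nodes of the chain gives a multiple of $(Z^{R+1})_{xy}$, which is zero by Lemma~\ref{lem:nil}(b).
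\end{proof}

\subsection{Consistent local distributions}

We pass from subgraphs to sets of variables by taking closures, following the approach of~\cite{BGMT}. Let $S$ be a set of at most $d$ nodes. A subgraph containing $S$ is \emph{$S$-reduced} if it has no leaf outside $S$ and no chain disjoint from $S$.

\begin{lemma}\label{lem:closure}
There is a small $S$-reduced subgraph $\cl(S)$ that contains all the others. It has at most $14R|S|$ nodes. Every small subgraph $T\supseteq\cl(S)$ can be reduced to $\cl(S)$ by repeatedly deleting leaves and chains.
\end{lemma}

\begin{proof}
Consider a small $S$-reduced subgraph with $v$ nodes. Let $A$ consist of $S$ and the nodes of degree at least $3$, and let $t=\sum_{\nu\in A}\deg\nu$. The other nodes have degree $2$. They induce no cycle, since a cycle would contain a chain. So they form at most $t/2$ paths, each with fewer than $R$ nodes. As $|A|\le|S|+t/3$, we get $v\le|S|+Rt$.

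Lemma~\ref{lem:base}(c) gives $\sum_{\nu\in A}(\deg\nu-2)\le v/(6R)$. We have $\deg\nu\le3(\deg\nu-2)$ on $A\setminus S$ and $\deg\nu\le3(\deg\nu-2)+6$ on $S$. Hence $t\le v/(2R)+6|S|$, and so $v\le14R|S|\le s/2$.

Next, let $T_0\subseteq T$ with $T_0$ $S$-reduced. We claim that a leaf or chain of $T$ that avoids $S$ also avoids $T_0$. For a leaf this is clear. If a node of such a chain were in $T_0$, both of its edges would be in $T_0$. By induction along the chain, $T_0$ would contain the whole chain, a contradiction.

It follows that the union of two small $S$-reduced subgraphs is $S$-reduced, and it is small by the bound above. The edgeless graph on $S$ is $S$-reduced, so $\cl(S)$ exists. Finally, starting from $T\supseteq\cl(S)$, delete leaves and chains that avoid $S$ for as long as possible. By the claim, the result still contains $\cl(S)$. It is small and $S$-reduced, so it equals $\cl(S)$.
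\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SA}]
The graph $\cl(\emptyset)$ is empty. By Lemmas~\ref{lem:pos}, \ref{lem:marg} and~\ref{lem:closure}, $D_T$ is therefore a density for every small $T$. Let $\mathcal D(S)$ be the marginal of $D_{\cl(S)}$ on $S$.

If $S'\subseteq S$, then adding the nodes of $S$ to $\cl(S')$ gives a small $S$-reduced subgraph. Hence $\cl(S')\subseteq\cl(S)$, and $D_{\cl(S')}$ is a marginal of $D_{\cl(S)}$. So the $\mathcal D(S)$ form a Sherali--Adams solution of order $d$.

Fix a vertex $u$. The graph $\cl(\{u\})$ has at most $14R$ nodes, so it is a forest. It has no leaf other than $u$, so it is the single node $u$. Thus $z_u$ is uniform, and $x_0\in U_{z_u}$ with probability $1/q$.

Let $S$ consist of $u$ and its $w$ blocks. Then $T=\cl(S)$ contains the $w$ edges at $u$. Apply Lemma~\ref{lem:pos} to $T$ and to $T-e$, where $e$ is one of these edges. Under $D_T$, the edge $e$ is violated with probability at most
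\[
\frac43\cdot\frac1d\cdot\E\prod_{e'\ne e}F_{e'}\le\frac2d\,\E D_{T-e}=\frac2d .
\]
If $x_0\notin U_{z_u}$ and no edge at $u$ is violated, then $f_u=0$. So $\pE f_u\le1/q+2w/d$. Restricting the solution to the block variables proves item 3.
\end{proof}

\section{LP-hardness of $q$-Uniform Vertex Cover}\label{sec:LP}

\subsection{From Sherali--Adams to general LPs}

The transfer theorems of~\cite{CLRS,KMR} replace each of the $m$ variables by a number of copies that is at least polynomial in $m$. Our predicates have arity $w=\Theta(a)$, so this would multiply the number of vertices by $m^{\Omega(a)}$, which we cannot afford. We need a version in which the number of copies does not depend on $m$. Its proof combines Sherstov's pattern matrices~\cite{She} with the decomposition into blockwise-dense pieces from~\cite{GLMWZ,GPW,KMR}.

Let $\Sigma$ be an abelian group of order $Q\ge2$, let $k\ge1$ be an integer, and put
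\[
M=Q(96kQ)^4,\qquad\Omega=[M]\times\Sigma .
\]
For $X\in\Sigma^{m\times M}$ and $(y,\sigma)\in\Omega^m$, define $z=z(X,y,\sigma)\in\Sigma^m$ by $z_i=X_{i,y_i}+\sigma_i$.

\begin{lemma}\label{lem:fourier}
Let $A$ be a real function of $X$, and let $B$ be a real function of $(y,\sigma)$.
\begin{enumerate}
\item[(a)] We have $\sum_\chi|\E[AB\,\chi(z)]|\le\|A\|_2\|B\|_2$.
\item[(b)] Suppose that $A$ and $B$ are densities with $A\le2^{6k}$ and $B\le2^{2k}$. Suppose also that $\Pr_B[y_S=t]\le(Q/M)^{|S|/2}$ for all $S\subseteq[m]$ and $t\in[M]^S$. Then $\sum_{|\chi|=j}|\E[AB\,\chi(z)]|\le4^{-j}$ for all $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a character $\chi$ with support $S$ and for $t\in[M]^S$, put
\[
A_{\chi,t}=\E\Big[A\prod_{i\in S}\chi_i(X_{i,t_i})\Big],\qquad
B_{\chi,t}=\E\big[B\,\one[y_S=t]\,\chi(\sigma)\big].
\]
Then $\E[AB\,\chi(z)]=\sum_tA_{\chi,t}B_{\chi,t}$. By Cauchy--Schwarz it suffices to bound sums of squares. The numbers $A_{\chi,t}$ are Fourier coefficients of $A$ at distinct characters, of degree $|\chi|$.

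For (a), Parseval's identity gives $\sum_{\chi,t}|A_{\chi,t}|^2\le\|A\|_2^2$. Also $\sum_t|B_{\chi,t}|^2\le\E_y|\E_\sigma[B\chi(\sigma)]|^2$, and these bounds sum over $\chi$ to $\|B\|_2^2$.

For (b), Lemma~\ref{lem:level} with $p=12k$ gives $\sum_{|\chi|=j}\sum_t|A_{\chi,t}|^2\le2(12kQ)^j$. Now draw $y$ from the marginal of $B$, and let $B_y$ be the conditional density of $\sigma$. Then $\E_y\|B_y\|_\infty\le2^{2k}$, so $\E_y\|B_y\|_\infty^{2/p}\le2$ by Jensen's inequality. By Cauchy--Schwarz,
\[
|B_{\chi,t}|^2\le\Pr\nolimits_B[y_S=t]\cdot\E_y\big[\one[y_S=t]\,|\E[B_y\chi]|^2\big].
\]
Summing, and applying Lemma~\ref{lem:level} to each $B_y$, we get $\sum_{|\chi|=j}\sum_t|B_{\chi,t}|^2\le2(12kQ)^j(Q/M)^{j/2}$. The sum in (b) is thus at most $2(12kQ)^j(Q/M)^{j/4}=2\cdot8^{-j}\le4^{-j}$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $F:\Sigma^m\to[0,1]$ be a sum of real functions of at most $2k$ variables. Suppose that $\pE F\le-\eta<0$ for some Sherali--Adams solution of order $2k$. If
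\[
F(z(X,y,\sigma))=\sum_{j=1}^rA_j(X)B_j(y,\sigma)
\]
for nonnegative functions $A_j,B_j$, then $r\ge\eta\,2^{k-1}$.
\end{lemma}

\begin{proof}
Let $\mu=\sum_{|\chi|\le2k}\pE[\chi]\,\overline\chi$. This function is real, and its Fourier coefficients have modulus at most $1$. Moreover, $\E[\mu g]=\pE g$ for every function $g$ of at most $2k$ variables. We will show that all sets $\mathcal A\subseteq\Sigma^{m\times M}$ and $\mathcal B\subseteq\Omega^m$ satisfy
\begin{equation}\label{eq:rect}
\E[\one_{\mathcal A}\one_{\mathcal B}\,\mu(z)]\ge-2\cdot2^{-k}.
\end{equation}
This suffices. Indeed, since $F\le1$, we may scale $A_j$ and $B_j$ to take values in $[0,1]$, and they are then averages of indicator functions. As $z$ is uniform, we obtain $-\eta\ge\E[\mu(z)F(z)]\ge-2r\,2^{-k}$.

\emph{Partitioning $\mathcal B$.} Repeat the following step while the remaining set $\mathcal B'\subseteq\mathcal B$ has measure at least $2^{-2k}$. Choose an inclusion-maximal $J\subseteq[m]$, possibly empty, such that some value of $(y_J,\sigma_J)$ is taken on at least an $|\Omega|^{-|J|/2}$ fraction of $\mathcal B'$. Remove the \emph{piece} of $\mathcal B'$ on which this value is taken. By Lemma~\ref{lem:fourier}(a), the set that is left at the end contributes at least $-2^{-k}$ to \eqref{eq:rect}.

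Consider one piece. As a subset of $\Omega^{[m]\setminus J}$, it has measure at least $2^{-2k}|\Omega|^{|J|/2}$. This measure is at most $1$ and $|\Omega|\ge Q^4$, so $Q^{|J|}\le2^k$ and $|J|\le k$. The density $B$ of the uniform distribution on this subset is at most $2^{2k}$. By the maximality of $J$, every $S$ disjoint from $J$ satisfies
\[
\Pr\nolimits_B[y_S=t]\le Q^{|S|}|\Omega|^{-|S|/2}=(Q/M)^{|S|/2}.
\]

\emph{Bounding one piece.} Condition on the piece and on the rows of $X$ indexed by $J$. This fixes $z_J$ to some value $\alpha$. Let $z'$ denote the other coordinates of $z$, and let $A$ be the indicator of the corresponding slice of $\mathcal A$. It remains to show that
\[
\E[AB\,\mu(\alpha,z')]\ge-2^{-k},
\]
since averaging over the rows and the pieces then gives \eqref{eq:rect}.

Write $\mu(\alpha,z')=\sum_\chi\mu_\chi\,\chi(z')$, where $\mu_\chi=Q^{|J|}\,\E[\mu\,\one[z_J=\alpha]\,\overline\chi]$. Each $\mu_\chi$ is a sum of $Q^{|J|}$ terms of modulus at most $1$, so $|\mu_\chi|\le2^k$. For $|\chi|\le k$, the last expectation is computed by a genuine distribution on at most $2k$ variables. Hence $\mu_1\ge0$, and $|\mu_\chi|\le\mu_1$ for $|\chi|\le k$.

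If $\E A<2^{-6k}$, then Lemma~\ref{lem:fourier}(a) gives $|\E[AB\,\mu(\alpha,z')]|\le2^k\cdot2^{-3k}\cdot2^k=2^{-k}$. Otherwise Lemma~\ref{lem:fourier}(b) applies to $A/\E A$ and $B$, and gives
\[
\frac{\E[AB\,\mu(\alpha,z')]}{\E A}\ge\mu_1\Big(1-\sum_{j=1}^k4^{-j}\Big)-2^k\sum_{j>k}4^{-j}\ge-2^{-k}.\qedhere
\]
\end{proof}

\subsection{Hardness for $q$-uniform vertex cover}

Let $b\ge a$ be an integer, and put $k=4^b$. Apply Theorem~\ref{thm:SA} with $d=2k$. For large $a$ we have $d>w$ and $2w/d\le\eta$. Let $I(u)\subseteq[m]$ be the set of the $w$ variables of $f_u$. As in~\cite{BFPS}, we place all lifted instances in one hypergraph, in the manner of~\cite{FGLSS}.

\begin{definition}[Host hypergraph]
The vertices of $H^*$ are the triples $(u,y_{I(u)},\sigma_{I(u)})$ with $u\in V$ and $(y_{I(u)},\sigma_{I(u)})\in\Omega^{I(u)}$. For each $(y,\sigma)\in\Omega^m$, let $H_{y,\sigma}$ be the image of $H_0$ under the map $u\mapsto(u,y_{I(u)},\sigma_{I(u)})$. The edges of $H^*$ are the edges of all these copies.
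\end{definition}

\begin{maintheorem}\label{thm:host}
Fix $q\ge3$. For all sufficiently large $a$ and all $b\ge a$, the hypergraph $H^*$ has at most $2^{O(ab)}$ vertices. Every LP relaxation for $H^*$ of size at most $2^{2^b}$ has integrality gap greater than $q-3q^22^{-a}$, already on $0/1$ costs.
\end{maintheorem}

\begin{proof}
There are $|V|\,|\Omega|^w$ vertices, where $|V|\le d^{O(a)}$, $|\Omega|=2^{O(b)}$ and $w=O(a)$. This gives the first statement.

Let $c_{y,\sigma}$ be the indicator vector of the vertex set of $H_{y,\sigma}$. By item 2 of Theorem~\ref{thm:SA}, we have $\OPT(c_{y,\sigma})\ge(1-2\eta)|V|$.

For $X\in\Sigma^{m\times M}$, let $U(X)$ consist of the vertices $(u,y_{I(u)},\sigma_{I(u)})$ with $f_u(z(X,y,\sigma))=1$. This is well defined because $f_u$ depends only on the variables in $I(u)$. By item 1, $U(X)$ covers every copy of $H_0$, so it is a vertex cover of $H^*$. With $f=|V|^{-1}\sum_uf_u$, its cost is
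\[
c_{y,\sigma}(U(X))=|V|\,f(z(X,y,\sigma)).
\]
The function $F=f-1/q-2\eta$ takes values in $[0,1]$, since $f\ge1-2\eta$. By item 3, $\pE F\le-\eta$.

Suppose that a relaxation of size $r$ has $\LP(c_{y,\sigma})\ge(1/q+2\eta)|V|$ for all $(y,\sigma)$. Lemmas~\ref{lem:farkas} and~\ref{lem:lift} give $r+1\ge2^{4^b-a-1}$, and hence $r>2^{2^b}$. So every relaxation of size at most $2^{2^b}$ has a value below $(1/q+2\eta)|V|$ on some $c_{y,\sigma}$. Its gap then exceeds
\[
\frac{1-2\eta}{1/q+2\eta}\ge q-3q^2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tradeoff} and~\ref{thm:main}(i)]
Let $a$ be the least integer that is large enough for Main Theorem~\ref{thm:host} and satisfies $3q^22^{-a}\le\varepsilon$. Then $a=O(\log(1/\varepsilon))$. Put
\[
b=\max\big\{a,\ \lceil\kappa\log n/\log(1/\varepsilon)\rceil\big\}.
\]
Since $\log(1/\varepsilon)\le\kappa\sqrt{\log n}$, we have $ab=O(\kappa\log n)$ for $\kappa\le1$. So $H^*$ has at most $n$ vertices if $\kappa$ is small enough. Add isolated vertices of cost zero to reach exactly $n$. This proves Theorem~\ref{thm:tradeoff}. Theorem~\ref{thm:main}(i) is the case $\varepsilon=2^{-\kappa\sqrt{\log n}}$.
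\end{proof}

\section{Upper bounds}\label{sec:upper}

Let $H=(V,E)$ be any $q$-uniform hypergraph on $n\ge2$ vertices. Multiply each edge constraint of \eqref{eq:basic} by $x_u$ and by $1-x_u$, and write $y_{uv}$ for $x_ux_v$, as in the first round of Sherali--Adams~\cite{SA}. This gives the system
\begin{equation}\label{eq:lift}
0\le x_u=y_{uu}\le1,\qquad
0\le\sum_{v\in e}y_{uv}-x_u\le x(e)-1\qquad\forall u\in V,\ e\in E .
\end{equation}
With the objective $\sum_vc_vx_v$, it is an LP relaxation of size $O(n(|E|+1))$. Put
\[
\ell=\Big\lceil\sqrt{\log n/\log q}\,\Big\rceil,\qquad\delta=\frac{q^{-\ell}}{4q^2}.
\]
We round by growing balls, as in~\cite{BE,MS}. Here the balls are level sets of a covariance, and the levels decrease geometrically.

\begin{lemma}\label{lem:ball}
Let $(x,y)$ satisfy \eqref{eq:lift}, and let $V_0=\{v:1/q-q\delta\le x_v\le1/q+\delta\}$. For all costs $c\ge0$ there is an independent set $I\subseteq V_0$ with $c(I)\ge2q^2\delta\,c(V_0)$.
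\end{lemma}

\begin{proof}
Start with $W=V_0$ and $I=\emptyset$, and repeat the following step until $W$ is empty.

Choose $u\in W$ of largest cost, and put $g(v)=y_{uv}-x_ux_v$. Then $g(u)=x_u(1-x_u)\ge1/(4q)$. For an edge $e\subseteq W$ we have
\[
\sum_{v\in e}g(v)=\Big(\sum_{v\in e}y_{uv}-x_u\Big)-x_u\big(x(e)-1\big).
\]
Both terms on the right lie between $0$ and $x(e)-1\le q\delta$. Hence $|\sum_{v\in e}g(v)|\le q\delta$.

For $0\le j\le\ell$, let $\tau_j=q^{-j}/(4q)$ and $A_j=\{v\in W:|g(v)|\ge\tau_j\}$. Note that $\tau_\ell=q\delta$. Since $u\in A_0$, we have $c(A_\ell)\le n\,c(A_0)\le q^{\ell^2}c(A_0)$. So some $j<\ell$ satisfies $c(A_{j+1})\le q^\ell c(A_j)$. Split $A_j$ according to the sign of $g$, and let $I'$ be the part of larger cost. Add $I'$ to $I$, and delete $A_{j+1}$ from $W$.

In each step $c(I')\ge\frac12q^{-\ell}c(A_{j+1})=2q^2\delta\,c(A_{j+1})$. Summing over the steps gives the bound on $c(I)$.

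Suppose that $I$ contains an edge $e$, and consider the first step in which a vertex $v$ of $e$ is added. At that time $e\subseteq W$. By symmetry assume that $g$ is positive on $I'$, so that $g(v)\ge\tau_j$. The values of $g$ on the other $q-1$ vertices of $e$ sum to at most
\[
q\delta-\tau_j\le\tau_{j+1}-\tau_j=-(q-1)\tau_{j+1}.
\]
One of these vertices therefore lies in $A_{j+1}\setminus I'$. It is deleted without being added to $I$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $(x,y)$ be an optimal solution of \eqref{eq:lift}. Take $V_0$ and $I$ from Lemma~\ref{lem:ball}, and let $V_1=\{v:x_v>1/q+\delta\}$. Since $x(e)\ge1$, every edge that misses $V_1$ lies in $V_0$. So $V_1\cup(V_0\setminus I)$ is a vertex cover. Its cost is at most
\[
\frac{q}{1+q\delta}\sum_{v\in V_1}c_vx_v+\frac{q(1-2q^2\delta)}{1-q^2\delta}\sum_{v\in V_0}c_vx_v
\le\Big(q-\frac{q^2\delta}2\Big)\LP(c).
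\]
Finally, $q^2\delta/2=q^{-\ell}/8\ge\frac1{8q}2^{-\sqrt{\log q\,\log n}}$.
\end{proof}

\section{Discussion of related problems}

The lower bound relies on $q\ge3$ through Lemma~\ref{lem:gadget}. For $q=2$, condition (a) of that lemma forces correlation $-1$ on every edge, so no such gadget exists. This is consistent with the better guarantees known for graphs.

Our two bounds have different constants in the exponent. We have not determined the right constant, or how it depends on $q$.

Theorem~\ref{thm:main} fixes the order of the exponent for all sizes from $O(n^{q+1})$ to $2^{2^{\sqrt{\log n}}}$. For much larger sizes we have no upper bound that matches Theorem~\ref{thm:tradeoff}, and we do not claim that its size bound is optimal for constant $\varepsilon$. LPs of subexponential size can imitate spectral algorithms for Max-Cut~\cite{OS,HST}. It would be interesting to know whether they can also reach Halperin's guarantee for hypergraphs.

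\end{document}
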